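# A SHORT PROOF OF ROCKAFELLAR'S DUALITY THEOREM FOR STABLY CONSISTENT PROGRAMS

Claude

*Autonomous unpublished manuscript*

## SECTION ONE

### Introduction

Duality theorems for convex programs usually require a feasible point in the relative interior of certain sets, whereas the theorem for linear programs [6] needs no such point. Rockafellar's thesis [9] contains a finite-dimensional theorem covering both situations. Our purpose is to prove it by one short induction.

Let $E$ and $F$ be finite-dimensional real vector spaces with duals $E^*$ and $F^*$, and write $[x,x^*]$ for the pairing. Let $A:E\to F$ be linear, with adjoint $A^*$. Let $f$ be a closed proper convex function on $E$ and $g$ a closed proper concave function on $F$, with conjugates

$$f^*(x^*)=\sup_x\{[x,x^*]-f(x)\},\qquad g^*(y^*)=\inf_y\{[y,y^*]-g(y)\}.$$

The two programs are:

(I) minimize $P(x)=f(x)-g(Ax)$ on $E$,

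(II) maximize $D(y^*)=g^*(y^*)-f^*(A^*y^*)$ on $F^*$.

Extending Fenchel [5], Rockafellar proved that $\inf P=\max D$ if (I) is *strongly consistent*, that is, if $Ax\in\operatorname{ri}(\operatorname{dom}g)$ for some $x\in\operatorname{ri}(\operatorname{dom}f)$ [9, 4-E]. His strongest theorem [9, 5-J] assumes only *stable consistency*. Here $f$ and $g$ may contain "stable" summands, for which no relative interior condition is imposed. This is the theorem we shall prove, together with its assertions about saddle-points and equilibrium conditions.

The original proof first establishes the strongly consistent case, using a perturbation function and a calculus of relative interiors. It then characterizes strong consistency by the asymptotic behavior of the conjugates (4-I, resting on Appendices A and B) and derives two conjugation formulas (5-L and 5-M). Finally it replaces both programs repeatedly by equivalent ones until the first case applies.

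Later treatments commonly restrict the stable summands to be polyhedral [11, §§20, 31], [1, §5.1], and even that case takes additional machinery. The usual tool is the polyhedral separation theorem [11, Theorem 20.2]. A recent proof of it [3, Theorem 3.1] uses proper separation, strict separation of disjoint polyhedra, and the polyhedrality of the sum of a polyhedral cone and a subspace.

The proof below uses none of these results, and it does not pass through the strongly consistent case. We look for an affine minorant of each summand. If a separating hyperplane is non-vertical, it supplies the minorants. If it is vertical, we find minorants on smaller subspaces by induction and then tilt them, and the tilts cancel in the sum. Both hypotheses of the theorem permit this tilting (§2). The induction is in §3, and the duality theorem is read off in §4. In §5 the same induction shows that polyhedral functions are stable, so the polyhedral case needs no theory of polyhedra.

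For the equation $\inf P=\max D$ we use only one geometric fact: a convex set missing the origin lies in a closed half-space whose boundary contains the origin. It is proved in the Appendix. For the symmetric statement and the saddle-point statements we also use Fenchel's theorem [4] that $f^*$ and $g^*$ are closed and proper, with $f^{**}=f$ and $g^{**}=g$.

Several ingredients are borrowed. Cutting a problem down by supporting hyperplanes is the idea of Rockafellar's own proof. It is now called facial reduction, following Borwein and Wolkowicz [2]; see [8] for products of cones. Scott [12] carries it out for programs of form (I), and then applies the classical theorem to the restricted functions. Giving each summand its own variable is a device of [9, §6], and the formulation by affine minorants is the familiar sandwich form of duality [1]. Adding a large multiple of a degenerate multiplier occurs in inductive proofs of Farkas-type theorems [7]. For related accounts see [10] and [13, Chapter 5]. (We cite [7] and [13] from memory and have not compared their proofs in detail.)

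Our contribution is to isolate the tilting property and to run the induction on the minorants themselves. For strong consistency alone this amounts to the familiar argument by a single separation, and we claim no novelty there. The gain is that the full theorem costs only one more paragraph.

## SECTION TWO

### Stable Functions and Affine Minorants

All spaces are finite-dimensional. A convex function $h$ on $X$ is *proper* if it has values in $(-\infty,\infty]$ and $\operatorname{dom}h=\{z\mid h(z)<\infty\}$ is non-empty. It is *closed* if it is lower semi-continuous. The interior of a convex set relative to its affine hull is denoted by ri. For a concave function $g$, the domain and the terms "proper", "closed" and "stable" refer to $-g$.

**DEFINITION 2-A** ([9, 5-D])

A closed proper convex function $h$ on $X$ is *stable* if, for every $a\in\operatorname{dom}h$, every subspace $M$, and every $x^*\in X^*$,

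$$\sup_{z\in a+M}\{[z,x^*]-h(z)\}=\min_{z^*\in M^\perp}\{h^*(x^*+z^*)-[a,z^*]\}.\tag{2.1}$$

For given $a$ and $M$, the validity of (2.1) for all $x^*$ is equivalent to the following statement.

(2.2) *If $\ell$ is affine and $\ell\le h$ on $a+M$, then some affine $\ell'$ agrees with $\ell$ on $a+M$ and satisfies $\ell'\le h$ on $X$.*

To see this, write $\ell(z)=[z,x^*]-\beta$. Then $\ell\le h$ on $a+M$ exactly when the left side of (2.1) is at most $\beta$. The affine functions agreeing with $\ell$ on $a+M$ are $\ell(z)+[z-a,z^*]$ with $z^*\in M^\perp$. Such a function lies below $h$ on $X$ exactly when the corresponding term on the right of (2.1) is at most $\beta$.

**DEFINITION 2-B**

Let $h$ be a proper convex function with $0\in\operatorname{dom}h$. We say that $h$ has the *tilting property at* $0$ if, whenever $M$ is a subspace, $u$ is linear, $\ell$ is affine, and

$$u\ge0\ \text{ on }M\cap\operatorname{dom}h,\qquad \ell\le h\ \text{ on }M\cap\ker u,$$

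there is a real $\lambda$ such that

$$\ell-\lambda u\le h\ \text{ on }M.\tag{2.3}$$

We say that $h$ has the tilting property at $a\in\operatorname{dom}h$ if $z\mapsto h(a+z)$ has it at $0$.

Since $u\ge 0$ on $M\cap\operatorname{dom}h$, inequality (2.3) persists when $\lambda$ is increased.

**LEMMA 2-C**

*A proper convex function $h$ has the tilting property at $a$ if either*

(a) *$a\in\operatorname{ri}(\operatorname{dom}h)$, or*

(b) *$h$ is stable and $a\in\operatorname{dom}h$.*

*Proof:* Relative interiors and property (2.2) are preserved by translation, so we take $a=0$. Let $M,u,\ell$ be as in 2-B.

(a) If $z\in M\cap\operatorname{dom}h$, then $-\varepsilon z$ lies in the same set for small $\varepsilon>0$, so $u(z)=0$. Thus (2.3) holds with $\lambda=0$.

(b) By (2.2), some affine $\ell'\le h$ agrees with $\ell$ on $M\cap\ker u$. Then $\ell-\ell'$ is linear and vanishes on $M\cap\ker u$, so on $M$ it is a multiple $\lambda u$. This gives (2.3). ∎

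## SECTION THREE

### The Minorant Theorem

**THEOREM 3-A**

*For $i=1,\dots,k$, let $A_i:E\to X_i$ be linear and let $h_i$ be a proper convex function on $X_i$. Suppose there is an $a\in E$ such that each $h_i$ has the tilting property at $A_ia$. If $\alpha$ is real and*

$$\sum_i h_i(A_ix)\ge\alpha\quad\text{for all }x\in E,\tag{3.1}$$

*then there are affine functions $\ell_i\le h_i$ on $X_i$ such that*

$$\sum_i \ell_i(A_ix)\ge\alpha\quad\text{for all }x\in E.\tag{3.2}$$

*Proof:* Translate so that $a=0$. Each $h_i(0)$ is then finite. We show that, for any subspaces $M_i\subseteq X_i$, there are affine functions $\ell_i$ on $X_i$ satisfying (3.2) and

$$\ell_i\le h_i\ \text{ on }M_i,\qquad i=1,\dots,k.$$

The theorem is the case $M_i=X_i$. We use induction on $\sum\dim M_i$.

In $X_1\oplus\dots\oplus X_k$ put

$$H(z)=\sum_i h_i(z_i),\qquad M=M_1\oplus\dots\oplus M_k,\qquad N=\{(A_1x,\dots,A_kx)\mid x\in E\}.$$

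The set

$$C=\{(z+w,t)\mid z\in M,\ w\in N,\ t>H(z)-\alpha\}$$

is a non-empty convex subset of $(M+N)\oplus\mathbb R$. It misses the origin, because $z+w=0$ implies $z\in N$, and then $H(z)\ge\alpha$ by (3.1). By Lemma A-A there are a linear function $u$ on $M+N$ and a number $s$, not both zero, such that $u(z+w)+st\ge0$ on $C$. Since $w$ ranges over a subspace and $t$ may be arbitrarily large, $u=0$ on $N$ and $s\ge0$.

Extend $u$ linearly to the whole direct sum, and write $u(z)=\sum u_i(z_i)$. We have

$$\sum_i u_i(A_ix)=0\quad\text{for all }x\in E,\tag{3.3}$$

$$\sum_i u_i(z_i)+s\,(H(z)-\alpha)\ge0\quad\text{for all }z\in M\cap\operatorname{dom}H.\tag{3.4}$$

*Case 1: $s>0$.* Rescale so that $s=1$, and let $\alpha_i=\inf_{M_i}(h_i+u_i)<\infty$. The $z_i$ vary independently in (3.4), so the $\alpha_i$ are finite and $\sum\alpha_i\ge\alpha$. The functions $\ell_i=\alpha_i-u_i$ lie below $h_i$ on $M_i$, and they satisfy (3.2) by (3.3).

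*Case 2: $s=0$.* Now $u$ is non-zero on $M+N$ and zero on $N$, so it is non-zero on $M$. (In particular this case does not arise when $M=\{0\}$, which starts the induction.) The subspaces $M_i\cap\ker u_i$ therefore have smaller total dimension. By induction there are affine $\ell_i$ satisfying (3.2), with $\ell_i\le h_i$ on $M_i\cap\ker u_i$. Setting all components but one equal to $0$ in (3.4) shows that $u_i\ge0$ on $M_i\cap\operatorname{dom}h_i$. The tilting property then gives, for one sufficiently large $\lambda$,

$$\ell_i-\lambda u_i\le h_i\ \text{ on }M_i,\qquad i=1,\dots,k.$$

By (3.3), the functions $\ell_i-\lambda u_i$ still satisfy (3.2). ∎

## SECTION FOUR

### Duality and Equivalence

We return to programs (I) and (II), with $f$, $g$ and $A$ as in §1.

**DEFINITION 4-A** ([9, 5-H])

Program (I) is *stably consistent* if $f=f_0+f_1$ and $g=g_0+g_1$, where the $f_i$ are closed proper convex, the $g_i$ are closed proper concave, $f_0$ and $g_0$ are stable, and some $a\in E$ satisfies

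$$a\in\operatorname{dom}f_0\cap\operatorname{ri}(\operatorname{dom}f_1),\qquad Aa\in\operatorname{dom}g_0\cap\operatorname{ri}(\operatorname{dom}g_1).$$

Program (II) is stably consistent if the same holds with $-g^*,-f^*,A^*$ in place of $f,g,A$.

The zero function satisfies (2.2), since an affine function bounded above on $a+M$ is constant there. Strong consistency is therefore the special case $f_0=0$, $g_0=0$.

As in [9], a *solution* of (I) or (II) is a point at which the extremum is attained and finite.

**THEOREM 4-B** (Duality Theorem)

(a) *If* (I) *is stably consistent, then $\inf P=\max D$, the value $-\infty$ being allowed.*

(b) *If* (II) *is stably consistent, then $\min P=\sup D$, the value $+\infty$ being allowed.*

(c) *If both are stably consistent, then both have solutions and $\min P=\max D$ is finite.*

*Proof:* (a) The definitions of the conjugates give $D(y^*)\le P(x)$ for all $x$ and $y^*$. Let $\alpha=\inf P\le P(a)<\infty$. If $\alpha=-\infty$, then $D$ is identically $-\infty$ and we are done.

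Otherwise, by Lemma 2-C, Theorem 3-A applies to the functions $f_0,f_1,-g_0,-g_1$ and the maps $I,I,A,A$. Adding the resulting minorants in pairs, we obtain affine functions $\ell\le f$ and $m\ge g$ with $\ell(x)-m(Ax)\ge\alpha$ for all $x$. Write $m(y)=[y,y^*]-\beta$. Then $m\ge g$ says that $g^*(y^*)\ge\beta$, while

$$f(x)\ge\ell(x)\ge\alpha+[x,A^*y^*]-\beta\quad\text{for all }x$$

says that $f^*(A^*y^*)\le\beta-\alpha$. Hence $D(y^*)\ge\alpha$.

(b) Apply (a) to $-g^*,-f^*,A^*$. The minimand is $-D(y^*)$. Since $f^{**}=f$ and $g^{**}=g$, the dual maximand is $-f(-x)+g(-Ax)=-P(-x)$.

(c) Both extrema are attained by (a) and (b). Their common value is less than $+\infty$ because (I) is consistent, and greater than $-\infty$ because (II) is. ∎

The *Lagrangian* is

$$L(x,y^*)=f(x)+g^*(y^*)-[Ax,y^*]\quad\text{on }\operatorname{dom}f\times\operatorname{dom}g^*.$$

A pair $(x_0,y_0^*)$ in this set is a *saddle-point* if $L(x_0,y^*)\le L(x_0,y_0^*)\le L(x,y_0^*)$ for all $(x,y^*)$ in the set. The *equilibrium conditions* are $A^*y_0^*\in\partial f(x_0)$ and $Ax_0\in\partial g^*(y_0^*)$. They mean that, for all $x$ and $y^*$,

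$$f(x)\ge f(x_0)+[x-x_0,A^*y_0^*],\qquad g^*(y^*)\le g^*(y_0^*)+[Ax_0,y^*-y_0^*].\tag{4.1}$$

**THEOREM 4-C** (Equivalence and Minimax Theorem)

*If* (I) *is stably consistent, the following conditions on $x_0$ are equivalent:*

(a) *$x_0$ solves* (I);

(b) *$(x_0,y_0^*)$ is a saddle-point for some $y_0^*$;*

(c) *$(x_0,y_0^*)$ satisfies the equilibrium conditions for some $y_0^*$.*

*For such an $x_0$, the vectors $y_0^*$ in* (b) *and* (c) *are exactly the solutions of* (II). *The symmetric assertions hold if* (II) *is stably consistent. If both programs are stably consistent, then $L$ has a saddle-point, and its minimax value is $\min P=\max D$.*

*Proof:* By properness, (4.1) forces $x_0\in\operatorname{dom}f$ and $y_0^*\in\operatorname{dom}g^*$. It is then a rearrangement of the saddle-point inequalities. On these domains, the equation $g^{**}=g$ and the definition of $f^*$ give

$$P(x_0)=\sup_{y^*}L(x_0,y^*),\qquad D(y_0^*)=\inf_xL(x,y_0^*).$$

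Also, $P(x_0)=D(y_0^*)$ forces both sides to be finite, and hence both points to lie in the domains. Thus the saddle-points are exactly the pairs with $P(x_0)=D(y_0^*)$, and this common value is $L(x_0,y_0^*)$. Every assertion now follows from Theorem 4-B and the inequality $D\le P$. ∎

Theorems 4-B and 4-C are statements 4-E through 4-H of [9] with stable consistency in place of strong consistency. This completes the proof of [9, Theorem 5-J].

**COROLLARY 4-D** (compare [9, 5-K])

*Let $f,g,f^*,g^*$ all be stable. Suppose that $\inf P$ is finite, or that $\sup D$ is finite, or that $\inf P<\infty$ and $\sup D>-\infty$. Then both programs have solutions, $\min P=\max D$, and all the conclusions of 4-C hold.*

*Proof:* Taking $f_1=0$ and $g_1=0$ in 4-A, and likewise for (II), we see that each program is stably consistent as soon as its objective is finite somewhere. If one extremum is finite, then so is the other by 4-B. Under each hypothesis, therefore, both programs are stably consistent. ∎

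## SECTION FIVE

### Polyhedral Functions and Other Examples

To apply §4 one needs a supply of stable functions. Theorem 3-A provides this as well.

**THEOREM 5-A**

*Let $h_1,\dots,h_k$ be closed proper convex functions, each having the tilting property at every point of its domain, and let $A_i:E\to X_i$ be linear. If $h=\sum h_i\circ A_i$ is proper, then it is stable.*

*Proof:* The function $h$ is convex and lower semi-continuous, so it remains to verify (2.2). Let $a\in\operatorname{dom}h$ and let $\ell\le h$ on $a+M$. Define $h_0=-\ell$ on $a+M$ and $h_0=\infty$ elsewhere. Then $h_0+h\ge0$, and $h_0$ has the tilting property at $a$ by 2-C(a).

Apply Theorem 3-A to $h_0,\dots,h_k$, with $A_0=I$ and $\alpha=0$. The affine function $\ell'=\sum_{i\ge1}\ell_i\circ A_i$ satisfies $\ell'\le h$ everywhere, and $\ell'\ge-\ell_0\ge\ell$ on $a+M$. Being affine and non-negative on $a+M$, the difference $\ell'-\ell$ is a non-negative constant there. Subtracting this constant from $\ell'$ gives (2.2). ∎

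In particular, a closed proper convex function is stable if and only if it has the tilting property throughout its domain.

**COROLLARY 5-B**

*Every proper polyhedral convex function is stable. Hence $f_0$ and $g_0$ in 4-A may be any proper polyhedral convex and concave functions.*

*Proof:* The epigraph is an intersection of finitely many closed half-spaces. Sorting these into non-vertical and vertical ones gives

$$h(x)=\varphi(x)+\sum_j\delta_j([x,a_j^*]),$$

where $\varphi$ is a maximum of finitely many affine functions, and $\delta_j$ is $0$ on a half-line $(-\infty,\gamma_j]$ and $\infty$ elsewhere on $\mathbb R$. The function $\varphi$ has the tilting property everywhere by 2-C(a). Each $\delta_j$ satisfies (2.2): take $\ell'=\ell$ if $M=\mathbb R$, and take the constant $\ell(a)$ if $M=\{0\}$. Now apply 2-C(b) and 5-A. ∎

**EXAMPLE 5-C** (Linear Programs)

Let $f(x)=[x,b^*]$ on the domain $x\ge0$, and let $g(y)=0$ on the domain $y\ge c$. Then $f^*=0$ on the domain $x^*\le b^*$, and $g^*(y^*)=[c,y^*]$ on the domain $y^*\ge0$. All four functions are polyhedral, so Corollary 4-D yields the duality and existence theorems of linear programming [6].

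## APPENDIX A

### The Separation Lemma

The statement and its proof are standard.

**LEMMA A-A**

*Let $C$ be a non-empty convex subset of a finite-dimensional real vector space, with $0\notin C$. Then some non-zero linear function is non-negative on $C$.*

*Proof:* Choose an inner product. For a non-empty finite set $S\subseteq C$, let $p$ be a point of least norm in the convex hull of $S$. Then $p\ne0$. For $c\in S$ we have $|p+t(c-p)|^2\ge|p|^2$ when $0\le t\le1$, and hence $p\cdot c\ge|p|^2>0$. Thus the closed sets

$$\{v : |v|=1,\ v\cdot c\ge0\},\qquad c\in C,$$

have the finite intersection property. Since the unit sphere is compact, they have a common point $v$. The function $z\mapsto v\cdot z$ is the one required. ∎
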